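# The Optimal Sensitivity of Lipschitz Convex Stochastic Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Output perturbation and uniform stability bounds both depend on how far an accurate solution moves when one of $m$ samples is replaced. We determine the smallest possible movement for the inner samples of a stochastic compositional problem. We assume a known outer function, bounded Lipschitz components, a finite data domain, and an objective that is convex under every data distribution. With no bound on smoothness or dimension, the optimal worst-case $\ell_2$-sensitivity at empirical error $\alpha\in[1/m,c]$ is $\Theta(\min\{(\alpha m)^{-2/3},\alpha^{-4/3}/m\})$. At population error $\alpha\in[C/\sqrt m,c]$ it is $\Theta(\alpha^{-4/3}/m)$. Here $c$ and $C$ are absolute constants. Thus the known bound $O((\alpha m)^{-1/2})$ can be improved, but not to the non-compositional $O(1/(\alpha m))$. The lower bound applies to every algorithm and uses a very high-dimensional problem built from a graph of large girth. The upper bound is not computationally efficient. It yields an $(\epsilon,\delta)$-private algorithm with excess population loss $\tilde O\big(1/\sqrt m+(\sqrt{d\log(1/\delta)}/(m\epsilon))^{3/4}\big)$ in dimension $d$.

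## 1 INTRODUCTION

We study the stochastic compositional problem

$$\min_{x\in\mathcal X}\ \Phi_Q(x):=f(g_Q(x)),\qquad g_Q(x):=\mathbb E_{\zeta\sim Q}[G(x;\zeta)],\tag{1}$$

where the distribution $Q$ is observed through $m$ samples.

Liu et al. (2026) gave differentially private (DP) algorithms for this problem. Their query-efficient methods add noise to a regularized empirical minimizer, and they rest on one estimate (their Lemmas 5.1 and 5.3). Replacing an inner sample moves the minimizer of a $\mu$-strongly convex empirical objective by $O((\mu m)^{-1/2})$. This estimate involves neither dimension nor smoothness. Taking $\mu=\alpha$ gives an $\alpha$-accurate solution of sensitivity $O((\alpha m)^{-1/2})$, whereas without composition the same algorithm achieves $O(1/(\alpha m))$. The square root produces the term $\sqrt d/(\epsilon\sqrt m)$ in their Theorem 5.4.

We ask how far this estimate can be improved if regularized minimization may be replaced by any algorithm. Under the Lipschitz, boundedness and convexity conditions of Assumption 3.1, the answer is

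$$\Delta^\star(\alpha,m):=\min\{(\alpha m)^{-2/3},\ \alpha^{-4/3}/m\},$$

up to absolute constants. The two branches meet at $\alpha=m^{-1/2}$.

**Table 1:** Sensitivity at empirical error $\alpha$, with no bound on dimension or smoothness.

| Problem | Algorithm | Sensitivity | Reference |
|---|---|---|---|
| Non-compositional | Regularized minimizer | $O(1/(\alpha m))$ | Bousquet and Elisseeff (2002) |
| Compositional | Regularized minimizer | $O((\alpha m)^{-1/2})$ | Liu et al. (2026) |
| Compositional, $1/m\le\alpha\le m^{-1/2}$ | Best possible | $\Theta((\alpha m)^{-2/3})$ | Theorems 4.3, 5.3 |
| Compositional, $m^{-1/2}\le\alpha\le c$ | Best possible | $\Theta(\alpha^{-4/3}/m)$ | Theorems 4.3, 5.3 |

There are two consequences for this class. First, a risk bound that contains uniform argument stability as an additive term cannot be better than $m^{-3/7}$ in the worst case, although risk $O(m^{-1/2})$ is attainable. Second, output perturbation achieves a privacy term of $\tilde O((\sqrt d/(m\epsilon))^{3/4})$. In sufficiently high dimension, no more stable subroutine improves the exponent $3/4$.

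These results have the following restrictions.

- We treat the inner samples only, so the outer function is known.
- The hard problems have dimension doubly exponential in a power of $1/\alpha$.
- The hard problems can be made smooth, but their smoothness constants grow as $\alpha\to0$. This is unavoidable: if $\nabla f$ is $C_f$-Lipschitz, the usual argument gives sensitivity $O((1+C_f)/(\alpha m))$.
- The lower bound concerns sensitivity. It is not a lower bound on the risk of all private algorithms.

**Paper Organization** Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 constructs the hard problem. Section 5 gives the matching upper bound and the private algorithm, and Section 6 concludes. Proofs are in the appendices.

## 2 RELATED WORK

### 2.1 Stochastic Compositional Optimization

Wang et al. (2017) introduced stochastic compositional gradient descent. Zhang and Lan (2020) proved complexity lower bounds for convex nested problems, and Hu et al. (2020) analyzed the empirical minimizer. Yang et al. (2024) defined compositional uniform stability and showed that it implies generalization. Their stability bounds for gradient methods depend on smoothness. To our knowledge, Liu et al. (2026) have the best earlier sensitivity bound that does not.

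### 2.2 Limits of Algorithmic Stability

Bassily et al. (2020) proved stability lower bounds for particular gradient methods. Chen et al. (2018) bounded stability plus optimization error from below by the minimax statistical error. That route cannot exceed $m^{-1/2}$ in our setting. Chakraborty et al. (2026) study trade-offs between stability and accuracy in statistical estimation, and Soloff et al. (2024) show that bagging stabilizes arbitrary algorithms. We know of no earlier lower bound that separates compositional from ordinary convex problems in optimal sensitivity.

### 2.3 Sources of the Techniques

Our graph is the $\mathbb Z/2$-homology cover, used in metric geometry by Arzhantseva et al. (2012) and Ostrovskii (2012). Defining a convex function by optimizing over martingales is Burkholder's method (Burkholder, 1981). The upper bound follows the duality between Lipschitz maps and reversible chains in Ball (1992). It also uses the forward–backward martingale decomposition (Lyons and Zheng, 1988; Naor et al., 2006). Lemma A.3 is a version of the second-moment argument of Bousquet et al. (2020) and Yang et al. (2024). The private algorithm uses the localization idea of Feldman et al. (2020).

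## 3 PRELIMINARIES

### 3.1 Notations

Norms are Euclidean unless marked otherwise. For a dataset $S\in\mathcal Z^m$, let $Q_S$ be its empirical distribution, and abbreviate $\Phi_S=\Phi_{Q_S}$ and $g_S=g_{Q_S}$. We write $S\sim S'$ if the datasets differ in one position. Constants $c,C$ and those hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. The notation $\tilde O$ also hides powers of $\log m$.

### 3.2 Assumptions

**Assumption 3.1.** *The data domain $\mathcal Z$ is finite, and $\mathcal X$ is a compact convex subset of the unit ball of $\mathbb R^d$. The functions $f$ and $G(\cdot;\zeta)$ are $1$-Lipschitz, and $\|G(x;\zeta)\|\le1$ on $\mathcal X$. For every distribution $Q$ on $\mathcal Z$, the function $\Phi_Q$ is convex on $\mathcal X$.*

These are the Lipschitz, boundedness and convexity conditions of Liu et al. (2026), with unit constants. As in that paper, $f$ itself need not be convex. None of our bounds depends on $|\mathcal Z|$ or on the output dimension of $G$.

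For fixed $x$ and $S\sim Q^m$ we have $\mathbb E|\Phi_S(x)-\Phi_Q(x)|\le1/\sqrt m$. In particular,

$$\mathbb E\min\Phi_S\le\min\Phi_Q+1/\sqrt m.\tag{2}$$

### 3.3 Sensitivity and Differential Privacy

**Definition 3.2.** *Let $\mathcal A:\mathcal Z^m\to\mathcal X$ be a possibly randomized algorithm.*

- *It is an $\alpha$-minimizer if $\mathbb E\Phi_S(\mathcal A(S))\le\min\Phi_S+\alpha$ for all $S$.*
- *It is an $\alpha$-learner if $\mathbb E\Phi_Q(\mathcal A(S))\le\min\Phi_Q+\alpha$ for all $Q$, where $S\sim Q^m$.*
- *Its sensitivity is $\Delta(\mathcal A)=\max_{S\sim S'}\|\mathbb E\mathcal A(S)-\mathbb E\mathcal A(S')\|$.*

The sensitivity is at most the uniform argument stability $\max_{S\sim S'}\mathbb E\|\mathcal A(S)-\mathcal A(S')\|$, under any coupling. For deterministic algorithms the two coincide. Replacing $\mathcal A(S)$ by its mean preserves all three properties, so lower bounds need only be proved for deterministic algorithms.

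An algorithm is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in O)\le e^\epsilon\mathbb P(\mathcal A(S')\in O)+\delta$ for all $S\sim S'$ and all events $O$. For $\epsilon,\delta\in(0,1)$, the Gaussian mechanism adds $\mathcal N(0,\sigma^2I)$ to a deterministic map of sensitivity at most $\Delta$, where $\sigma=\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$. It is $(\epsilon,\delta)$-DP (Dwork and Roth, 2014).

## 4 THE LOWER BOUND

### 4.1 The Hard Problem

Fix integers $s\ge4$ and $M\ge C_0s^3$, where $C_0=20000$. Put
$$t=s^2,\qquad N=s^3,\qquad\rho=1-1/t.$$

**The graph.** Choose $\ell\ge3N$ so large that $2^N\rho^{\ell-2N}\le1/(4\sqrt M)$. Let $\mathcal H$ be a connected $3$-regular graph with girth at least $\ell$ and $2^{O(\ell)}$ vertices (Erdős and Sachs, 1963). By Lemma A.2, its edges can be split into color classes $E_1,\dots,E_M$ so that

$$\text{every connected set of }k\text{ edges has at least }\tfrac12\min\{k,N\}\text{ colors.}\tag{3}$$

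Fix a vertex $u_0$. A *state* is an edge set $v$ whose set of odd-degree vertices is $\{u_0\}\triangle\{u(v)\}$ for some vertex $u(v)$. Two states are *adjacent* if they have the form $v$ and $v\triangle\{e\}$, with $e$ incident to $u(v)$. This makes the set $V$ of states a finite $3$-regular graph. If $v\triangle w$ contains no cycle, then it is a path, possibly empty, starting at $u(v)$.

**The data.** State $v$ has the dataset $S_v=(\zeta_1(v),\dots,\zeta_M(v))$, where $\zeta_j(v)=(j,v\cap E_j)$. Adjacent states have neighboring datasets. Let $\mathcal Z$ be the set of all these records. Let $z_v\in\{0,1\}^{\mathcal Z}$ be the indicator of $S_v$, and put $Q_v=z_v/M$.

**The inner function.** For any $d\ge|V|$, choose unit vectors $\theta_v\in\mathbb R^d$ with
$$\langle\theta_v,\theta_w\rangle=\rho^{|v\triangle w|}.$$
They exist because tensor products of planar unit vectors, with one factor per edge, have this Gram matrix. Let $\mathcal X$ be the unit ball, and define

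$$h_\zeta(x)=\operatorname{dist}\big(x,\operatorname{conv}\{\theta_v:\zeta\in S_v\}\big),\qquad G(x;\zeta)=\tfrac13\big(x,\ e_\zeta,\ h_\zeta(x)\big),$$

where $e_\zeta$ is a standard basis vector of $\mathbb R^{\mathcal Z}$. Each $h_\zeta$ is convex, nonnegative and $1$-Lipschitz.

**The outer function.** For $x\in\mathbb R^d$ and $z\in\mathbb R_+^{\mathcal Z}$, let $U(x,z)=\sum_\zeta z(\zeta)h_\zeta(x)$ and

$$D\big((x,z),(x',z')\big)=M\|x-x'\|+\|z-z'\|+|U(x,z)-U(x',z')|.$$

A *plan* from $(x_0,z_0)$ is a process $(y_i,x_i,z_i)_{i=1}^n$ in $\mathbb R^d\times\mathbb R^d\times\mathbb R_+^{\mathcal Z}$. It is adapted to a filtration $(\mathcal F_i)$ on a finite probability space, with $\mathcal F_0$ trivial, and it satisfies

$$\mathbb E[y_i\mid\mathcal F_{i-1}]=x_{i-1},\qquad(x_n,z_n)=(\theta_W,z_W)\ \text{ for a random state }W.$$

Its cost is $\mathbb E\sum_iD((y_i,z_{i-1}),(x_i,z_i))$. In each round, a plan takes a free martingale step in $x$ and then pays to move both variables. Let $\Psi(x,z)$ be the infimum of the costs of plans from $(x,z)$.

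Clearly $\Psi\ge0$ and $\Psi(\theta_v,z_v)=0$. Prepending a free martingale step to plans shows that $\Psi$ is convex in $x$. Prepending a paid move shows that $\Psi$ is $1$-Lipschitz for $D$. Moreover,
$$D((x,MQ),(x',MQ'))\le6M\|g_Q(x)-g_{Q'}(x')\|.$$
By the extension theorem of McShane (1934), there is therefore a $1$-Lipschitz function $f$ with

$$\Phi_Q(x)=f(g_Q(x))=\Psi(x,MQ)/(6M)\quad\text{for all }x\text{ and }Q.$$

This problem satisfies Assumption 3.1.

### 4.2 Sensitivity Analysis

The main step is to show that every near-minimizer for $Q_v$ is close to $\theta_v$.

**Proposition 4.1.** *If $\Psi(x,z_v)<10^{-5}s^{3/2}$, then $\|x-\theta_v\|\le1/2$.*

The following heuristic explains the exponent. Vectors $\theta_v$ decorrelate after about $t$ steps of a random walk. A plan can reveal $k$ steps of the walk and then update the $k$ affected records. This costs about $\sqrt k$ in the term $\|z-z'\|$, and about $k\sqrt{k/t}$ in the term $U$. Over $t/k$ rounds the total is smallest at $k=s$, where it is of order $s^{3/2}$. Proposition 4.1 shows that no plan does substantially better, even if it passes through weights $z$ far from every $z_v$.

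**Proposition 4.2.** *There is an absolute constant $c_0\in(0,10^{-6}]$ with the following property. If $\Phi_{Q_v}(x_v)\le\min\Phi_{Q_v}+c_0s^{3/2}/M$ for all $v\in V$, then $\|x_v-x_w\|\ge1/(10s)$ for some adjacent states $v,w$.*

**Theorem 4.3.** *There is an absolute constant $c>0$ such that the following holds for $0<\alpha\le c$ and every dimension $d\ge d_0(\alpha)$.*

1. *There is a problem satisfying Assumption 3.1 on which, for every $m$, every $\alpha$-learner has sensitivity at least $c\,\alpha^{-4/3}/m$.*
2. *For every $m\ge1/\alpha$, there is a problem satisfying Assumption 3.1 on which every $\alpha$-minimizer has sensitivity at least $c\,\Delta^\star(\alpha,m)$.*

*In both parts, $f$ and $G$ can be chosen to have Lipschitz gradients, with constants depending on the problem.*

The proofs are in Appendix B.

**Corollary 4.4.** *Consider problems satisfying Assumption 3.1.*

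1. *For every sufficiently large $m$, there is a problem on which, for every $\alpha$, every $\alpha$-learner satisfies $\alpha+\Delta(\mathcal A)\ge c\,m^{-3/7}$.*
2. *On the problem in Theorem 4.3(1), apply the Gaussian mechanism to a deterministic $\alpha$-learner. If the root mean square norm of the noise is at most the diameter of $\mathcal X$, then $m=\Omega\big(\sqrt{d\log(1/\delta)}/(\alpha^{4/3}\epsilon)\big)$.*

*Proof.* For the first part, apply Theorem 4.3(1) at accuracy $m^{-3/7}$. For the second, substitute its sensitivity bound into $\sigma\sqrt d\le2$. □

## 5 MATCHING UPPER BOUNDS

Assumption 3.1 is in force throughout this section. The proofs are in Appendix C.

### 5.1 Stable Algorithms

We first choose near-minimizers for all datasets simultaneously.

**Lemma 5.1.** *For all integers $m,k\ge1$, there is a deterministic $O(k^{3/2}/m)$-minimizer with sensitivity $O(1/k)$.*

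For larger errors, we average this map over subsamples. Let $\hat x_b$ be the map of Lemma 5.1 for datasets of size $b$, with $k=\lceil b^{1/3}\rceil$. Define

$$\mathcal A_b(S)=\mathbb E_{B\sim Q_S^b}[\hat x_b(B)].\tag{4}$$

**Lemma 5.2.** *There is an absolute constant $C_1\ge1$ such that, for $1\le b\le m/2$, the map $\mathcal A_b$ is both a $C_1b^{-1/2}$-minimizer and a $C_1b^{-1/2}$-learner. Its sensitivity is at most $C_1b^{2/3}/m$.*

**Theorem 5.3.** *For $1/m\le\alpha\le1$, there is a deterministic $\alpha$-minimizer with sensitivity $O(\Delta^\star(\alpha,m))$. For $2C_1/\sqrt m\le\alpha\le1$, there is a deterministic $\alpha$-learner with sensitivity $O(\alpha^{-4/3}/m)$.*

### 5.2 Output Perturbation

**Algorithm 1: Localized Output Perturbation**

1. Set $K=\lceil\log_2m\rceil$, $m'=\lfloor m/K\rfloor$, $R_k=2^{1-k}$ and $\mathcal X_1=\mathcal X$. Take $K$ disjoint blocks of $m'$ samples.
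2. For $k=1,\dots,K$:
   - Compute $x_k$ by applying $\mathcal A_b$, for the domain $\mathcal X_k$, to block $k$.
   - Draw $\nu_k\sim\mathcal N(0,\sigma_k^2I)$, where $\sigma_k=C_1R_kb^{2/3}\sqrt{2\log(1.25/\delta)}/(m'\epsilon)$.
   - Let $\tilde x_k$ be the projection of $x_k+\nu_k$ onto $\mathcal X_k$.
   - Set $\mathcal X_{k+1}=\{x\in\mathcal X_k:\|x-\tilde x_k\|\le R_k/2\}$.
3. Return $\tilde x_K$.

**Theorem 5.4.** *Let $m\ge2$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. There is an $(\epsilon,\delta)$-DP algorithm whose output $\tilde x$ satisfies, for every $Q$,*

$$\mathbb E\Phi_Q(\tilde x)-\min\Phi_Q=\tilde O\left(\frac1{\sqrt m}+\Big(\frac{\sqrt{d\log(1/\delta)}}{m\epsilon}\Big)^{3/4}\right).$$

The corresponding terms in Theorem 5.4 of Liu et al. (2026) are $\sqrt{d/m}+\sqrt{d\log(1/\delta)}/(\epsilon\sqrt m)$. Our bound is smaller, up to logarithms, but their algorithm is query-efficient and ours is not. For $d\ge d_0(\alpha)$, Corollary 4.4(2) shows that no other subroutine of accuracy $\alpha$ lets the first phase work with fewer samples, up to logarithms.

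## 6 CONCLUSION

Under Assumption 3.1, the square-root sensitivity bound for compositional problems improves to $\Theta(\Delta^\star(\alpha,m))$ and no further. Composition therefore has a polynomial cost in stability that no choice of algorithm removes. We have not determined the smallest dimension in which this cost appears. Nor have we determined whether it also affects private algorithms that do not perturb a stable solution.

# Supplementary Materials

Appendix A collects the supporting lemmas. Appendix B proves the lower bound, and Appendix C proves the upper bounds.

## A Supporting Lemmas

**Lemma A.1** (Ball, 1992)**.** *For a finite stationary reversible chain $(X_i)$ and a map $y$ into Euclidean space,*
$$\mathbb E\|y(X_n)-y(X_0)\|^2\le n\,\mathbb E\|y(X_1)-y(X_0)\|^2.$$

**Lemma A.2.** *If $M\ge C_0N$, every finite $3$-regular graph has an edge coloring with $M$ colors that satisfies (3).*

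*Proof.* It suffices to treat $k\le N$. Color the edges independently and uniformly. A connected set $F$ of $k$ edges has fewer than $k/2$ colors with probability at most $2^k(k/M)^{k/2}\le66^{-k}$.

Each edge lies in at most $(4e)^k\le11^k$ connected sets of size $k$. Put $p_F=44^{-|F|}$, so that the sum of $p_F$ over the sets containing a given edge is at most $1/3$. Then
$$p_F\prod_{F'\cap F\ne\emptyset}(1-p_{F'})\ge44^{-k}(2/3)^k=66^{-k}.$$
This is the hypothesis of the general Lovász local lemma. Hence, with positive probability, no set has too few colors. □

For the next two lemmas, assume Assumption 3.1 and let $S=(\zeta_1,\dots,\zeta_m)\sim Q^m$. Let $\mathbb E_j$ integrate out $\zeta_j$. For $y:\mathcal Z^m\to\mathcal X$, put
$$I_j(y)=\mathbb E\|y-\mathbb E_jy\|^2,\qquad I(y)=\sum_jI_j(y).$$
In the Hoeffding decomposition $y=\sum_{A\subseteq[m]}y_A$, we have $I(y)=\sum_A|A|\,\mathbb E\|y_A\|^2$ and $\sum_A\mathbb E\|y_A\|^2\le1$. Let $\bar G(x;\zeta)=G(x;\zeta)-g_Q(x)$. It is $2$-Lipschitz in $x$, and for fixed $x$ its second moment is at most $1$.

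**Lemma A.3.** *For $J\subseteq[m]$,*
$$\mathbb E\Big\|\sum_{j\in J}\bar G(y(S);\zeta_j)\Big\|\le\sqrt{|J|}+4\sum_{j\in J}\sqrt{I_j(y)}.$$

*Proof.* Let $\xi_j=\bar G(\mathbb E_jy;\zeta_j)$ and, for $i\ne j$, let $\xi_{j,i}=\bar G(\mathbb E_i\mathbb E_jy;\zeta_j)$. Both have mean zero under $\mathbb E_j$, and $\xi_{j,i}$ does not depend on $\zeta_i$. Hence
$$\mathbb E\langle\xi_j,\xi_i\rangle=\mathbb E\langle\xi_j-\xi_{j,i},\xi_i-\xi_{i,j}\rangle\le4\sqrt{I_iI_j}.$$
Thus $\mathbb E\|\sum_J\xi_j\|^2\le|J|+4(\sum_J\sqrt{I_j})^2$. Replacing each $\xi_j$ by $\bar G(y;\zeta_j)$ adds at most $2\sum_J\sqrt{I_j}$ to the expected norm. □

**Lemma A.4.** *Every map $x:\mathcal Z^m\to\mathcal X$ satisfies $\Phi_Q(\mathbb Ex(S))\le\mathbb E\Phi_S(x(S))+28/\sqrt m$.*

*Proof.* Let $T_q$ average a function over resampling each record independently with probability $q$. Put $y_q=T_qx$. Then $I(y_q)\le\max_kk(1-q)^{2k}\le1/q$.

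For $q\le1/2$ we have $y_{2q}=T_{q'}y_q$, where $q'=q/(1-q)\le2q$. Let $S'$ be obtained from $S$ by resampling a random set $J$ of rate $q'$. Convexity and the exchangeability of $(S,S')$ give
$$\mathbb E\Phi_S(y_{2q}(S))\le\mathbb E\Phi_{S'}(y_q(S))\le\mathbb E\Phi_S(y_q(S))+\mathbb E\|(g_{S'}-g_S)(y_q(S))\|.$$
The new records are independent of $y_q(S)$, and Lemma A.3 applies to the old ones. The last term is therefore at most
$$\frac1m\Big(2\sqrt{q'm}+4q'\sqrt{mI(y_q)}\Big)\le11\sqrt{q/m}.$$
Sum over $q=2^{-i}$ for $i\ge1$, noting that $y_q\to x$ as $q\to0$. Finally, $y_1=\mathbb Ex(S)$ is constant, so $\Phi_Q(y_1)\le\mathbb E\Phi_S(y_1)+1/\sqrt m$. □

## B Proof of the Lower Bound

### B.1 A Geometric Inequality

Fix the state $v$ in Proposition 4.1. Replacing every state $w$ by $w\triangle v$, and $u_0$ by $u(v)$, only relabels the construction. We may therefore assume $v=\emptyset$. Write $h_j=h_{\zeta_j(\emptyset)}$.

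Let $\mathcal T$ be the set of paths from $u_0$ with between $1$ and $N$ edges. These paths are states, and their union is a tree because $\ell>2N$. In particular, the union of any $k$ of them is connected and has at least $k$ edges. Let $\mathcal T_j$ consist of the paths in $\mathcal T$ that meet $E_j$.

For a distribution $\mu$ on $V$, define

$$\bar x=\sum_w\mu(w)\theta_w,\qquad\phi_P=\sum_{w\in\mathcal T:\,w\supseteq P}\mu(w)\rho^{|w|-|P|}\quad(P\in\mathcal T),\qquad Y_j=\max_{P\in\mathcal T_j}\phi_P,$$

with $Y_j=0$ if $\mathcal T_j$ is empty. Directly from the definition,

$$\sum_{|P|=k}\phi_P\le1,\qquad\sum_P\phi_P\le t,\qquad\rho^k\sum_{P'\supseteq P,\ |P'|=|P|+k}\phi_{P'}\le\phi_P.\tag{5}$$

**Lemma B.1.** *For every $\mu$ and every $\omega\in\mathbb R_+^M$,*
$$\sum_j\omega_jY_j\le2\sqrt s\sum_j\omega_jh_j(\bar x)+4\sqrt s\,\|\omega\|.$$

*Proof.* We first bound $h_j(\bar x)$ from below. Let $P^-$ be $P$ without its last edge, and put $\beta_P=(\theta_P-\rho\theta_{P^-})/\sqrt{1-\rho^2}$. For every state $w$,
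$$\langle\beta_P,\theta_w\rangle=\sqrt{1-\rho^2}\,\rho^{|w\triangle P|}\,\mathbf 1\{\text{the last edge of }P\text{ lies in }w\}.$$
It follows that the vectors $\beta_P$, $P\in\mathcal T$, are orthonormal and that $\langle\beta_P,\bar x\rangle\ge\phi_P/s$.

Suppose that $P\in\mathcal T_j$, that $w\cap E_j=\emptyset$, and that $w$ contains the last edge of $P$. Then $|w|\ge\ell-N$. Otherwise $w$ would be a path from $u_0$ and $w\cup P$ would be a tree, which forces $w\supseteq P$.

Consequently, $0\le\langle\beta_P,\theta_w\rangle\le\rho^{\ell-2N}$ whenever $P\in\mathcal T_j$ and $\zeta_j(w)=\zeta_j(\emptyset)$. Project onto the span of $\{\beta_P:P\in\mathcal T_j\}$. Since $\sqrt{|\mathcal T|}\le2^N$, the choice of $\ell$ gives

$$h_j(\bar x)\ge\frac{\Lambda_j}s-\frac1{4\sqrt M},\qquad\Lambda_j:=\Big(\sum_{P\in\mathcal T_j}\phi_P^2\Big)^{1/2}.\tag{6}$$

Next we compare $Y_j$ with $\Lambda_j$. Define $\psi_P\ge0$ by
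$$\psi_P^2=\frac1s\sum_{k=0}^{s-1}\rho^{2k}\sum_{P'\supseteq P,\ |P'|=|P|+k}\phi_{P'}^2.$$
By (5), $\psi_P\le\phi_P$. Also, $\psi_P\le\Lambda_j/\sqrt s$ for $P\in\mathcal T_j$. Each $P'$ with $|P'|\ge s$ contributes at least $\rho^{2s}\phi_{P'}^2$ to $\sum_P\psi_P^2$. Hence (5) gives

$$\sum_P(\phi_P-\psi_P)^2\le\sum_P(\phi_P^2-\psi_P^2)\le s+(1-\rho^{2s})t\le3s.\tag{7}$$

For each nonempty $\mathcal T_j$, let $P$ attain $Y_j$. Let $P_j$ be the shortest initial segment of $P$ that meets $E_j$. Note that $\rho^s\ge1/2$.

- If $|P|\ge|P_j|+s$, the $s$ longest initial segments of $P$ lie in $\mathcal T_j$, and each has $\phi\ge Y_j/2$. Thus $Y_j\le2\Lambda_j/\sqrt s$.
- Otherwise, $Y_j\le2\phi_{P_j}\le2\Lambda_j/\sqrt s+2(\phi_{P_j}-\psi_{P_j})$.

In either case, (6) yields
$$Y_j\le2\sqrt s\,h_j(\bar x)+\frac{\sqrt s}{2\sqrt M}+2(\phi_{P_j}-\psi_{P_j}).$$
The paths $P_j$ are distinct, because their last edges have different colors. Multiply by $\omega_j$ and sum. The claim follows from Cauchy–Schwarz, (7), and $\frac12+2\sqrt3\le4$. □

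### B.2 Proof of Proposition 4.1

Put $\gamma=10^{-5}$, and take a plan from $(x,z_\emptyset)$ of cost at most $\gamma s^{3/2}$. Write its cost as $\mathcal C_x+\mathcal C_z+\mathcal C_U$, according to the three terms of $D$.

Realize the plan on a Brownian probability space, choosing the outcome of round $i$ from the Brownian increment on $[i-1,i]$. The conditional law $\mu_r$ of $W$ at time $r\in[0,n]$ is then a continuous martingale. At integer times it equals the conditional law given $\mathcal F_i$. Let $\bar x(r)$, $\phi_P(r)$ and $Y_j(r)$ be the quantities of Section B.1 for $\mu_r$. The $\phi_P$ are continuous martingales, and the $Y_j$ are submartingales.

**Step 1: the cost of removing the initial records.** Define
$$a_i(j)=\min_{0\le k\le i}z_k(\zeta_j(\emptyset)),\qquad\omega_i(j)=a_{i-1}(j)-a_i(j)\ge0.$$
Then $a_0(j)=1$, $\sum_i\omega_i(j)\le1$ and $\|\omega_i\|\le\|z_i-z_{i-1}\|$.

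Since $U(x_n,z_n)=0$, telescoping gives
$$U(x_0,z_0)+\mathbb E\sum_i\big[U(y_i,z_{i-1})-U(x_{i-1},z_{i-1})\big]\le\mathcal C_U.$$
By convexity, $\mathbb E[h_\zeta(y_i)-h_\zeta(x_{i-1})\mid\mathcal F_{i-1}]\ge0$ for every record $\zeta$. We may therefore discard all records other than the $\zeta_j(\emptyset)$, and lower the remaining weights to $a_{i-1}(j)$. Replacing $h_j(y_i)$ by $h_j(x_i)$ costs at most $\mathcal C_x$ in total. Thus
$$\mathbb E\sum_j\Big[h_j(x_0)+\sum_ia_{i-1}(j)\big(h_j(x_i)-h_j(x_{i-1})\big)\Big]\le\mathcal C_U+\mathcal C_x.$$
Summation by parts shows that the bracket equals $\sum_i\omega_i(j)h_j(x_i)+a_n(j)h_j(x_n)$.

Let $R=\sum_i\|x_i-y_i\|$, so that $\mathbb ER=\mathcal C_x/M$. Since $\mathbb E[y_i\mid\mathcal F_{i-1}]=x_{i-1}$, we have $\|x_i-\bar x(i)\|\le\mathbb E[R\mid\mathcal F_i]$. Moreover, $\mathbb E\sum_i\omega_i(j)\mathbb E[R\mid\mathcal F_i]\le\mathbb ER$ for each $j$. Therefore
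$$\mathbb E\sum_{i,j}\omega_i(j)h_j(\bar x(i))\le\mathcal C_U+2\mathcal C_x.$$
Lemma B.1 now gives

$$\mathbb E\sum_{i,j}\omega_i(j)Y_j(i)\le2\sqrt s\,(\mathcal C_U+2\mathcal C_x)+4\sqrt s\,\mathcal C_z\le4\gamma t.\tag{8}$$

**Step 2: few colors become likely.** Define
$$Z_j(r)=a_{\lfloor r\rfloor}(j)Y_j(r)+\sum_{i\le r}\omega_i(j)Y_j(i).$$
On $[i-1,i]$, this equals $a_{i-1}(j)Y_j(r)$ plus an $\mathcal F_{i-1}$-measurable variable. It is therefore a nonnegative submartingale.

If $W$ meets $E_j$, then $a_n(j)=0$. Otherwise, $Y_j(n)=0$. So $a_n(j)Y_j(n)=0$ in both cases, and (8) implies

$$\sum_jY_j(0)\le\sum_j\mathbb EZ_j(n)\le4\gamma t.\tag{9}$$

Set $\tau=1/(100s)$, and let
$$J_1=\{j:\sup_rZ_j(r)\ge\tau/2\},\qquad J_2=\{j:a_n(j)<1/2\}.$$
Doob's inequality gives $\mathbb E|J_1|\le8\gamma t/\tau=800\gamma N$. Also, $\sqrt{|J_2|}\le2\sum_i\|\omega_i\|$, so $\mathbb E\sqrt{|J_2|}\le2\gamma\sqrt N$. By Markov's inequality, the event
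$$\mathcal E=\{|J_1|<N/4\text{ and }|J_2|<N/4\}$$
fails with probability at most $3204\gamma$.

Call $P\in\mathcal T$ *heavy* if $\phi_P(r)\ge\tau$ at some time, and let $\sigma_P$ be the first such time. Every color on a heavy path lies in $J_1\cup J_2$. By (3), there are fewer than $N$ heavy paths on $\mathcal E$.

Every color on $W$ lies in $J_2$. On $\mathcal E$, property (3) thus shows that each component of $W$ has fewer than $N$ edges. So $W$ contains no cycle, and $W\in\mathcal T\cup\{\emptyset\}$.

**Step 3: the final state is near the initial one.** Let $\mathcal U$ consist of the first $N$ paths to become heavy, or all heavy paths if there are fewer. Break ties by a fixed order. Whether $P\in\mathcal U$ is known at time $\sigma_P$. By continuity, $\phi_P(\sigma_P)\le\tau+\phi_P(0)$.

Since $|\mathcal U|\le N$, property (3) and (9) give
$$\sum_{P\in\mathcal U}\phi_P(0)=\int_0^1|\{P\in\mathcal U:\phi_P(0)\ge\lambda\}|\,d\lambda\le2\int_0^1|\{j:Y_j(0)\ge\lambda\}|\,d\lambda\le8\gamma t.$$
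Optional stopping therefore yields
$$\mathbb E\sum_{P\in\mathcal U}\phi_P(n)=\mathbb E\sum_{P\in\mathcal U}\phi_P(\sigma_P)\le N\tau+8\gamma t=(0.01+8\gamma)t.$$

On $\mathcal E$, the nonzero values $\phi_P(n)$ are $1,\rho,\dots,\rho^{|W|-1}$. Their sum is $t(1-\rho^{|W|})$. Those below $\tau$ sum to at most $\tau t$, and all the others belong to paths in $\mathcal U$. Hence
$$\mathbb E[1-\rho^{|W|}]\le3204\gamma+0.01+8\gamma+\tau<0.05.$$
It follows that $\mathbb E\|\theta_W-\theta_\emptyset\|^2<0.1$, and so
$$\|x-\theta_\emptyset\|\le\mathbb ER+\mathbb E\|\theta_W-\theta_\emptyset\|\le\gamma+\sqrt{0.1}<1/2.\qquad\square$$

### B.3 Proof of Proposition 4.2

We have $\min\Phi_{Q_v}=0$. With $c_0=10^{-6}$, Proposition 4.1 gives $\|x_v-\theta_v\|\le1/2$ for all $v$.

Run the stationary simple random walk $(X_i)$ on $V$ for $n=8t<\ell$ steps. During this time, $X_i\triangle X_0$ is a path. Its length increases by one with conditional probability at least $2/3$, and otherwise decreases by one. Therefore
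$$\mathbb E\rho^{|X_n\triangle X_0|}\le\Big(\tfrac23\rho+\tfrac13\rho^{-1}\Big)^n\le\Big(1-\frac1{4t}\Big)^{8t}\le e^{-2}.$$
The triangle inequality gives
$$\big(\mathbb E\|x_{X_n}-x_{X_0}\|^2\big)^{1/2}\ge\sqrt{2-2e^{-2}}-1>0.3.$$
By Lemma A.1, some adjacent pair satisfies $\|x_v-x_w\|\ge0.3/\sqrt{8t}\ge1/(10s)$. □

### B.4 Proof of Theorem 4.3

**Part 1.** Let $s$ be the largest integer with $c_0/(C_0s^{3/2})\ge\alpha$, and put $M=C_0s^3$. For small $\alpha$ we have $s\ge4$ and $s=\Theta(\alpha^{-2/3})$.

Given an $\alpha$-learner, define $x_v=\mathbb E_{S\sim Q_v^m}\mathcal A(S)$. By convexity, these points satisfy the hypothesis of Proposition 4.2. For adjacent $v,w$, samples from $Q_v^m$ and $Q_w^m$ can be coupled to differ in $m/M$ positions on average. Hence $\|x_v-x_w\|\le m\Delta(\mathcal A)/M$, and
$$\Delta(\mathcal A)\ge\frac M{10sm}=\Omega(\alpha^{-4/3}/m).$$

**Part 2.** Put $c_1=c_0/\sqrt{8C_0}$. If $\alpha\le c_1/\sqrt m$, take $M=m$ and $s=\lceil(\alpha m/c_0)^{2/3}\rceil$. Then $s\ge4$ and $M\ge C_0s^3$. Proposition 4.2, applied to $x_v=\mathcal A(S_v)$, gives $\Delta(\mathcal A)=\Omega((\alpha m)^{-2/3})$.

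If $\alpha>c_1/\sqrt m$, Lemma A.4 and (2) show that $\mathbb E_{S\sim Q^m}\mathcal A(S)$ has excess loss at most $\alpha+29/\sqrt m=O(\alpha)$, for every $Q$. The argument of Part 1 then applies at accuracy $O(\alpha)$.

In all cases $s$ and $M$ are bounded by powers of $1/\alpha$. We may take $\ell=O(t(N+\log M))$, which gives the stated size of $d_0(\alpha)$.

**Smooth components.** Put $\Gamma(x,z)=\Psi(x,Mz)/M$, and let $0<\eta\le1/|\mathcal Z|$. Take independent random vectors $\xi$ and $\xi'$ with smooth densities, where $\|\xi\|\le\eta$ and $\xi'$ is compactly supported in $(0,\eta)^{\mathcal Z}$. Define
$$\tilde\Gamma(x,z)=\mathbb E\Gamma(x+\xi,z+\xi'),\qquad\tilde h_\zeta(x)=\mathbb Eh_\zeta(x+\xi),\qquad\tilde U(x,z)=\sum_\zeta z(\zeta)\tilde h_\zeta(x).$$

Let $\mathcal D$ be the product of $\mathcal X$ with the probability simplex. On a small product neighborhood of $\mathcal D$, the function $\tilde\Gamma$ is smooth, convex in $x$, and $4$-Lipschitz in $x$. The function $\tilde U$ is $2$-Lipschitz in $x$ there. Since $|h_\zeta(x+\xi)-\tilde h_\zeta(x)|\le2\eta$, we also have
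$$|\tilde\Gamma(x,z)-\tilde\Gamma(x,z')|\le3\|z-z'\|+|\tilde U(x,z)-\tilde U(x,z')|.$$
Thus $\tilde\Gamma$ is a smooth $7$-Lipschitz function on the graph of $\tilde U$, which is a smooth hypersurface.

For small $r$, the nearest-point projection onto this graph is smooth, with derivative at most $2$, within distance $r$ of the part lying over $\mathcal D$. Let $F_0$ be $\tilde\Gamma$ composed with this projection. Let $F_1$ be a McShane extension of $\tilde\Gamma$, mollified at scale $r$. On this neighborhood $|F_0-F_1|=O(r)$.

Choose a smooth cutoff $\chi$ that is supported in the neighborhood, equals $1$ on the graph over $\mathcal D$, and has gradient $O(1/r)$. Then $\chi F_0+(1-\chi)F_1$ is $O(1)$-Lipschitz, has bounded Hessian, and equals $\tilde\Gamma$ on the graph over $\mathcal D$.

Replace $h_\zeta$ by $\tilde h_\zeta$ in $G$, and rescale this extension to obtain $f$. The resulting smooth problem satisfies Assumption 3.1, with $\Phi_Q=\tilde\Gamma(\cdot,Q)/L$ on $\mathcal X$ for an absolute constant $L$. As $\eta\to0$, $\tilde\Gamma$ converges to $\Gamma$ uniformly on $\mathcal D$. Proposition 4.2 therefore holds for this problem with a smaller absolute constant $c_0$, and both parts follow as before. □

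## C Proof of the Upper Bounds

### C.1 Proof of Lemma 5.1

We seek a map $x\in\mathcal X^{\mathcal Z^m}$ at which all the functions
$$\frac m{k^{3/2}}\big(\Phi_S(x(S))-\min\Phi_S\big)\qquad\text{and}\qquad k^2\|x(S)-x(S')\|^2\quad(S\sim S')$$
are $O(1)$. These are finitely many nonnegative continuous convex functions on a compact convex set. By the minimax theorem, it suffices to make any given convex combination of them $O(1)$.

Let the combination have weights $\pi(S)$ on datasets and $w(\{S,S'\})$ on neighboring pairs. Define a law for $(S_0,S_1)$ as follows. Put mass $\pi(S)$ on $(S,S)$. For each neighboring pair, add mass $w(\{S,S'\})/4$ to each of $(S,S')$, $(S',S)$, $(S,S)$ and $(S',S')$.

This defines a stationary reversible chain $(S_l)$ that is lazy, so its transition operator $\mathsf P$ has spectrum in $[0,1]$. It suffices to find $x$ with

$$\mathbb E\big[\Phi_{S_0}(x(S_0))-\min\Phi_{S_0}\big]=O(k^{3/2}/m),\qquad\mathbb E\|x(S_1)-x(S_0)\|^2=O(k^{-2}).\tag{10}$$

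Let $x^*(S)$ minimize $\Phi_S$, and put $x_i=\mathsf P^{i^2}x^*$. The spectral theorem gives

$$\mathbb E\|x_i(S_1)-x_i(S_0)\|^2\le2\max_{0\le\lambda\le1}\lambda^{2i^2}(1-\lambda)\le\frac2{2i^2+1}\le\frac6{(2i+1)^2}.\tag{11}$$

Fix $i$, and write $y=x_i$ and $n=2i+1$, so that $x_{i+1}=\mathsf P^ny$. Convexity and reversibility imply
$$\mathbb E\Phi_{S_0}(x_{i+1}(S_0))\le\mathbb E\Phi_{S_n}(y(S_0))\le\mathbb E\Phi_{S_0}(y(S_0))+\mathbb E\|(g_{S_n}-g_{S_0})(y(S_0))\|.$$

To bound the last term, define
$$A(S,S')=(g_{S'}-g_S)\big(\tfrac12y(S)+\tfrac12y(S')\big).$$
This function is antisymmetric. For $S\sim S'$, the map $g_{S'}-g_S$ is bounded by $2/m$ and is $(2/m)$-Lipschitz. By Lemma A.1 and (11),
$$\mathbb E\Big\|(g_{S_n}-g_{S_0})(y(S_0))-\sum_{l<n}A(S_l,S_{l+1})\Big\|\le n\cdot\frac2m\cdot\sqrt n\cdot\frac{\sqrt6}n\le\frac{5\sqrt n}m.$$

With $a(S)=\mathbb E[A(S_0,S_1)\mid S_0=S]$, antisymmetry gives
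$$2\sum_{l<n}A(S_l,S_{l+1})=\sum_{l<n}\big[A(S_l,S_{l+1})-a(S_l)\big]-\sum_{l<n}\big[A(S_{l+1},S_l)-a(S_{l+1})\big]+a(S_0)-a(S_n).$$
The first sum on the right is a martingale. The second is a martingale for the reversed chain. Each has $L_2$ norm at most $2\sqrt n/m$, so $\mathbb E\|\sum_{l<n}A(S_l,S_{l+1})\|\le4\sqrt n/m$.

Passing from $x_i$ to $x_{i+1}$ therefore increases the expected loss by at most $9\sqrt{2i+1}/m$. Summing over $i<k$ and using (11) shows that $x_k$ satisfies (10). □

### C.2 Proof of Lemma 5.2

The map $\hat x_b$ has empirical error $O(b^{-1/2})$ and sensitivity $O(b^{-1/3})$. Changing one record of $S$ changes $b/m$ entries of $B$ on average. Thus $\Delta(\mathcal A_b)=O(b^{2/3}/m)$.

Apply Lemma A.4 and (2) with distribution $Q_S$ and sample size $b$. They give $\Phi_S(\mathcal A_b(S))\le\min\Phi_S+O(b^{-1/2})$ for every $S$.

Now let $S\sim Q^m$. Let $\iota\in[m]^b$ be the random indices in (4), and put $y^\iota(S)=\hat x_b(S_\iota)$. The Hoeffding component $y^\iota_A$ vanishes unless every element of $A$ occurs in $\iota$. That event has probability at most $(b/m)^{|A|}\le2^{-|A|}$. By Cauchy–Schwarz,
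$$I(\mathcal A_b)\le\sum_A|A|\,2^{-|A|}\,\mathbb E\|y^\iota_A\|^2\le\tfrac12.$$
Lemma A.3 with $J=[m]$ gives $\mathbb E\|(g_S-g_Q)(\mathcal A_b(S))\|\le4/\sqrt m$. Together with the empirical bound and (2), this proves the population bound. □

### C.3 Proof of Theorem 5.3

If $\alpha\ge2C_1/\sqrt m$, apply Lemma 5.2 with $b=\lceil(C_1/\alpha)^2\rceil\le m/2$. This proves both claims in that range.

Otherwise, $\Delta^\star(\alpha,m)=\Theta((\alpha m)^{-2/3})$. Apply Lemma 5.1 with $k=\lfloor c(\alpha m)^{2/3}\rfloor$ for a sufficiently small constant $c$. If $k=0$, then $\alpha m=O(1)$, and an exact minimizer suffices because its sensitivity is at most $2$. □

### C.4 Proof of Theorem 5.4

Let $b\le m'/2$ be the largest positive integer for which $\sigma_k(\sqrt d+\sqrt{2\log m})\le R_k/2$. This condition does not depend on $k$. If no such $b$ exists, the claimed bound is at least a constant, and any fixed point of $\mathcal X$ suffices. Otherwise, run Algorithm 1.

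The set $\mathcal X_k$ lies in a ball of radius $R_k\le1$. Rescaling that ball to the unit ball preserves Assumption 3.1. Given the earlier releases, Lemma 5.2 shows that $x_k$ has sensitivity at most $C_1R_kb^{2/3}/m'$. Each phase is therefore $(\epsilon,\delta)$-DP. Every record is used in at most one phase, so the whole algorithm is $(\epsilon,\delta)$-DP.

Since $\|\tilde x_k-x_k\|\le\|\nu_k\|$, the set $\mathcal X_{k+1}$ contains a point within distance $(\|\nu_k\|-R_k/2)_+$ of $x_k$. By Gaussian concentration, this distance has expectation at most $2\sigma_k/m\le1/m$. Block $k$ is independent of $\mathcal X_k$, and $\Phi_Q$ is $1$-Lipschitz. Hence
$$\mathbb E\min_{\mathcal X_{k+1}}\Phi_Q\le\mathbb E\min_{\mathcal X_k}\Phi_Q+C_1b^{-1/2}+1/m.$$

Every point of $\mathcal X_{K+1}$ is within $1/m$ of $\tilde x_K$. Summing over the phases bounds the excess loss by $O(Kb^{-1/2})$. Finally, the choice of $b$ gives
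$$b^{-1/2}=O\left(\frac1{\sqrt{m'}}+\Big(\frac{\sqrt{(d+\log m)\log(1/\delta)}}{m'\epsilon}\Big)^{3/4}\right).\qquad\square$$
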